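# FedHub: The Communication Cost of Soft Clustering in Personalized Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft-clustered federated learning, each client's data is a mixture of $S$ shared distributions. Recent work aims to learn personalized models over sparse networks with communication that does not grow with $S$. We determine how much communication $S$ clusters require under squared loss. We propose **FedHub** and prove that, on every network and at every budget, it is optimal up to absolute constants among protocols that process each model coordinate linearly. This holds for almost every mixture matrix and large local samples. The load per link needed for centralized accuracy is $\Theta(S)$ on a ring, $\Theta(\sqrt S)$ on a two-dimensional torus and $\Theta(\log S)$ on a bounded-degree expander. It is $\Omega(\log S)$ on *every* bounded-degree network, which no cut-set argument can show. We also prove that any linear map of rank $S$ can be computed on any network within a factor $O(\log S)$ of the cut-set bound, however many clients there are. This gives the trade-off for every mixture matrix and all linear protocols up to a factor $O(\log S)$ in load.

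## 1 Introduction

In **decentralized federated learning** (DFL), clients train models by exchanging messages with their neighbors. When their data differ, **soft clustering** is a standard route to personalization: each client's distribution is a mixture of $S$ clusters, and its model combines the $S$ cluster centers (Marfoq et al., 2021; Ruan and Joe-Wong, 2022).

Exchanging every center multiplies communication by $S$. Lin, Yağan and Joe-Wong (2025) designed FedSPD to avoid this cost in low-connectivity networks, by having each client send one center per round. Each center is then updated less often, so the saving per round need not be a saving in total. *Can the total communication be independent of $S$? If not, how does it depend on $S$ and on the network?*

There are two **technical challenges**. First, a client needs only its own combination of the centers, so an optimal protocol may never deliver the centers themselves. Second, the usual lower bounds count the information crossing a cut. On an expander they allow a load independent of $S$, and thus cannot decide the question. We obtain a stronger bound by counting the free coefficients that a protocol can have within each region of the network.

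Our **contributions** are as follows:

- We propose **FedHub**, in which clients attach to backbones that carry the centers. When the model dimension is large, it can estimate the mixture weights itself, with no separation or initialization assumption (Theorem 5.2).
- We prove that **FedHub attains the whole communication–error trade-off of coordinatewise linear protocols up to absolute constants, on every network** (Theorem 5.3). Within this class, communication independent of $S$ is impossible on bounded-degree networks.
- We prove an **approximate max-flow min-cut theorem for linear maps** whose gap is logarithmic in the rank (Theorem 5.4). It yields a trade-off for every mixture matrix, together with a lower bound that also covers nonlinear protocols (Theorem 5.5).

Section 2 reviews related work, Section 3 gives the model and Section 4 the algorithm. Section 5 states the results, Section 6 evaluates them on specific networks, and Section 7 concludes.

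## 2 Related Work

**Decentralized learning** is usually analyzed through a consensus rate (Koloskova et al., 2020). Tyurin (2026) instead models link bandwidth. For a single shared model, he obtains time complexities that are optimal up to logarithms, using minimum cuts and Steiner tree packings.

**Personalization** by clustering was studied by Ghosh et al. (2020), Marfoq et al. (2021) and Ruan and Joe-Wong (2022). These works analyze particular algorithms and do not bound from below the communication that $S$ clusters require.

**Computation over networks.** Appuswamy et al. (2011) study cut-set bounds for a single receiver. Kannan and Viswanath (2013) show that packing computation trees is nearly optimal in undirected graphs. For $k$ source–sink pairs, the flow–cut gap is $O(\log k)$ (Linial et al., 1995; Aumann and Rabani, 1998). Tree embeddings (Räcke, 2008; Englert et al., 2014) lose a factor logarithmic in the number of terminals, and in our problem every client is a terminal. Theorem 5.4 replaces that number by the rank.

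**Techniques.** Our layouts are solutions of a connected facility location problem (Karger and Minkoff, 2000; Gupta et al., 2003). We select hubs as Mettu and Plaxton (2003) do and use the moats of Goemans and Williamson (1995). Counting dimensions is classical in algebraic complexity (Bürgisser et al., 1997), and cutting a few wires to split off a low-rank term is due to Valiant (1977). The new step in our lower bound is a covering argument that turns such a count into a bound on distance traveled, losing only a constant.

**Comparison with FedSPD.** The analysis of Lin et al. (2025) covers strongly convex risks. It assumes a consensus rate and assumes that all iterates stay near the true centers. We treat squared loss, make neither assumption, and optimize over protocols.

## 3 Problem Formulation

There are $N$ clients on a connected undirected graph $G=(V,E)$, and $1\le S<N$ clusters $P_1,\dots,P_S$, which are distributions on $\mathbb R^d$. Client $i$ holds $m$ independent points from $\sum_s u_{is}P_s$. The mixture matrix $U\in\mathbb R^{N\times S}$ has rows $u_i$ in the probability simplex.

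The loss of a model $x$ on a point $z$ is $\|x-z\|^2$. The center $c_s$ is therefore the mean of $P_s$, and client $i$'s optimal model is
$$x_i^*=\sum_s u_{is}c_s .$$
This is the combination that FedSPD forms in its final phase. The excess risk of $x$ at client $i$ is $\|x-x_i^*\|^2$.

| Notation | Description |
|---|---|
| $y_i$ | Mean of client $i$'s data |
| $v^2=d/m$ | Worst-case excess risk of local training |
| $U_B$, $r(B)$ | Rows of $U$ indexed by $B\subseteq V$, and their rank |
| $\partial A$ | Links with exactly one end in $A$ |
| $e(\mathcal P)$ | Number of links between different parts of a partition $\mathcal P$ |
| $c,C,C_0$ | Positive absolute constants |

The **error** of a protocol with outputs $x_i$ is
$$\mathrm{Err}=\sup\ v^{-2}\sum_i\mathbb E\|x_i-x_i^*\|^2,$$
where the supremum is over clusters satisfying Assumption 5.1. Local training has error $N$. A server that projects the local means onto the column space of $U$ has error at most $S$.

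A **scalar protocol** starts with one real number at each client and makes a finite sequence of transmissions. Each transmission sends one real number across a link, namely a linear combination of the sender's input and the numbers it has received. Each client's output is also such a combination. The protocol thus computes a matrix $W\in\mathbb R^{N\times N}$.

We consider three classes of protocols. All may depend arbitrarily on $G,U,m,d$ and on shared randomness independent of the data.

- A **coordinatewise protocol** runs a scalar protocol on each coordinate of $(y_i)$. Different coordinates may use different scalar protocols. This class includes weighted gossip, aggregation along trees and random coordinate sparsification.
- A **linear protocol** may also combine different coordinates.
- A **bit protocol** is an arbitrary interactive protocol on the raw data. In each round, each message belongs to a prefix-free binary code that its receiver knows.

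The **load** is the maximum over links of the expected number of reals (or bits) sent across the link during the entire protocol, in both directions, divided by $d$. For real messages, load one means one model per link.

## 4 Proposed FedHub Algorithm

A **layout** is a partition of the clients into groups, together with a tree in $G$ for each group, called its *backbone*, and a simple path from each client to its group's backbone. Trees and paths may overlap and may consist of a single vertex. Define
$$k=\sum_{\text{groups }B}\min\{|B|,S\},\qquad n_e=\#\{\text{paths using }e\}+S\cdot\#\{\text{backbones using }e\}.$$
FedHub takes a distribution over layouts and runs the following steps.

**Step 1: Local training.** Client $i$ computes $y_i$. Each coordinate independently draws a layout. Steps 2 and 3 and the final step describe one coordinate.

**Step 2: Upload.** Each client sends its number $y_i$ along its path. The backbone of group $B$ adds the vectors $y_iu_i\in\mathbb R^S$ toward a root.

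**Step 3: Cluster center update.** The root computes $\hat c=(U_B^\top U_B)^\dagger\sum_{i\in B}y_iu_i$ and broadcasts it along the backbone.

**Final Step: Personalization.** The number $\langle u_i,\hat c\rangle$ returns along client $i$'s path.

Each coordinate sends $2n_e$ numbers across $e$. It computes the orthogonal projection onto $\bigoplus_B\mathrm{col}(U_B)$, which has rank at most $k$ and fixes $U$.

**Unknown weights.** If $U$ is unknown, the clients first draw a shared $d\times10N$ matrix $\Omega$ with independent $\mathcal N(0,1/(10N))$ entries. They flood the rows $y_i^\top\Omega$ along a spanning tree. Each client then replaces $U$ by the top $S$ left singular vectors of the resulting matrix.

**Choosing layouts.** Give the links lengths $\ell_e>0$. Let $\rho(i)$ be the least radius of a ball around $i$ that contains more than $S/64$ clients. The layout $\mathcal L(\ell)$ is built as follows.

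1. Each client with $\rho(i)\ge1$ forms its own group and does not communicate.
2. Scan the other clients in increasing order of $\rho$. If an earlier hub lies within distance $4\rho(i)$, attach $i$ to it by a shortest path. Otherwise make $i$ a hub.
3. Join hubs at distance at most $4$ and take a minimum spanning forest. Each component, with its attached clients, is a group. Its backbone is a spanning tree of the shortest paths that realize its forest edges.

Multiplicative updates of the lengths produce the distribution over layouts (Appendix A.3).

## 5 Communication Analysis

We state our assumption and then our results. All proofs are in Appendix A.

**Assumption 5.1** (Bounded data). Every data point satisfies $\|z\|^2\le d$, and every client's distribution has covariance at most $I$.

**Results.** The trade-off is governed by a linear program that depends only on $G$, $S$ and the budget $T>0$:
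$$\Phi_S(T)=\min\big\{\mathbb Ek:\ \text{distributions over layouts with }\mathbb En_e\le T\text{ for all }e\big\}.$$

**Theorem 5.2** (Error of FedHub). *Run FedHub with a distribution satisfying $\mathbb En_e\le T$ for all $e$. For every $U$:*

*(a) With known weights, the load is at most $2T$ and $\mathrm{Err}\le\mathbb Ek$.*

*(b) With unknown weights, if $d\ge N^2$ and $m\ge N$, the load is at most $2T+10N^2/d$ and $\mathrm{Err}\le C\,\mathbb Ek$.*

Thus load $2T$ suffices for error $\Phi_S(T)$. Part (a) uses only that the $y_i$ are independent and unbiased, with mean squared error at most $v^2$. It applies to any loss for which local training provides such estimates of $\sum_su_{is}c_s$.

Our main result is the converse.

**Theorem 5.3** (Optimality on every network). *For every $G$ and $S$, Lebesgue-almost every mixture matrix $U$ has the following property. For every $T>0$, every $d$ and all sufficiently large $m$, each coordinatewise protocol of load at most $cT$ satisfies*
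$$\mathrm{Err}\ge c\,\Phi_S(T).$$
*Moreover, a distribution over layouts with $\mathbb En_e\le CT$ for all $e$ and $\mathbb Ek\le C\Phi_S(T)$ can be computed in time polynomial in $N$ and $1/T$.*

The threshold on $m$ depends on $G,U,T$ and $d$. No threshold is needed for protocols whose scalar matrices all satisfy $WU=U$.

Special mixture matrices can be cheaper, for example when each cluster is confined to a small part of the network. We treat them through a general statement about linear maps.

**Theorem 5.4** (Max-flow min-cut for linear maps). *Let $K\in\mathbb R^{N\times N}$ have rank at most $S$, and suppose that*
$$\operatorname{rank}K_{V\setminus A,\,A}\le\Lambda\,|\partial A|\qquad\text{for all }A\subseteq V.$$
*Then some distribution over scalar protocols computing $K$ sends at most $C\Lambda\log(2S)$ numbers across each link in expectation.*

Every scalar protocol computing $K$ sends at least $\operatorname{rank}K_{V\setminus A,A}$ numbers out of $A$, so the least valid $\Lambda$ is a lower bound. Section 6 shows that the logarithm is necessary.

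Let $\gamma$ be the smallest nonzero singular value of any $U_B$, and define
$$\Psi_U(T)=\max_{\text{partitions }\mathcal P\text{ of }V}\Big[\sum_{B\in\mathcal P}r(B)-T\,e(\mathcal P)\Big].$$

**Theorem 5.5** (Every mixture matrix). *For all $G,U,m,d$ and $T>0$:*

*(a) For $0<\epsilon\le1$, some coordinatewise protocol of load at most $C\epsilon^{-1}T\log(2S)$ has $\mathrm{Err}\le(1+\epsilon)\Psi_U(T)$.*

*(b) Every linear protocol of load at most $T$, and every bit protocol of load at most $T/2$, has $\mathrm{Err}\ge(1+\pi v/\gamma)^{-2}\,\Psi_U(T)$.*

## 6 Effects of Network Connectivity

Let $h_S$ be the least hop radius of a ball in $G$ that contains more than $S$ clients. Let $\bar\Delta$ be the average degree.

**Proposition 6.1.** *On every network, $\Phi_S(T)\ge N(1-2T\bar\Delta/h_S)$. If $G$ is vertex- and edge-transitive, then $\Phi_S(14h_S/\bar\Delta)=S$.*

### 6.1 Communication Overhead

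Fix a typical $U$ and a large $m$, as in Theorem 5.3. Below load $c\,h_S/\bar\Delta$, no coordinatewise protocol improves on local training by more than a constant factor. On symmetric networks, a constant multiple of that load gives centralized accuracy, an improvement by the factor $N/S$.

If all degrees are at most $\Delta$, then $h_S>\log S/\log(\Delta+1)$. **Every bounded-degree network therefore needs load $\Omega(\log S)$.**

On an expander, $\min\{|A|,|V\setminus A|\}=O(|\partial A|)$. Theorem 5.4 then computes the server's projection with $\Lambda=O(1)$ and load $O(\log S)$. This matches the lower bound, so the logarithm in Theorem 5.4 cannot be removed. For $N\ge CS$ we obtain:

| Network | Optimal coordinatewise load for error $O(S)$ |
|---|---|
| Ring | $\Theta(S)$ |
| Torus with equal sides, fixed dimension $D$ | $\Theta(S^{1/D})$ |
| Bounded-degree expander | $\Theta(\log 2S)$ |
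| Any vertex- and edge-transitive graph | $\Theta(h_S/\bar\Delta)$ |

The first two lower bounds also hold for linear and bit protocols. To see this, partition the torus into boxes with sides at most $a=\lfloor S^{1/D}\rfloor$. This cuts at most $2DN/a$ links, so $\Psi_U(T)\ge N(1-2DT/a)$ for almost every $U$.

FedSPD and decentralized FedEM keep all $S$ centers at every client. A linear protocol that recovers all centers at a client must deliver at least $(S-1)d$ numbers to it, even from noiseless inputs. On bounded-degree expanders, delivering only the personalized models reduces the load from order $S$ to order $\log S$.

### 6.2 Discussion

The constant-factor lower bound concerns coordinatewise protocols. Theorem 5.5 shows that, for large $m$, mixing coordinates linearly saves at most a factor $O(\log S)$ in load at comparable error. We do not determine whether it saves anything. FedSPD relabels data points nonlinearly, so the bound that applies to it, once its messages are quantized, is Theorem 5.5(b).

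Our upper bounds count real numbers, and comparisons with bit protocols must allow for word length. Load measures bandwidth and does not measure latency. We make no running-time claim for Theorems 5.4 and 5.5(a).

## 7 Conclusion

We characterized the communication cost of soft clustering on every network. The characterization is tight up to constants for coordinatewise protocols and typical mixtures, and up to $O(\log S)$ for linear protocols and arbitrary mixtures. Connectivity has a large effect: among networks of bounded degree, the cost of $S$ clusters ranges from $\log S$ to $S$.

## References

- R. Appuswamy, M. Franceschetti, N. Karamchandani, K. Zeger. Network coding for computing: cut-set bounds. *IEEE Trans. Inf. Theory*, 2011.
- S. Arora, E. Hazan, S. Kale. The multiplicative weights update method. *Theory of Computing*, 2012.
- Y. Aumann, Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM J. Comput.*, 1998.
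- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
- G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2004.
- S. Efroimovich. Information contained in a sequence of observations. *Probl. Inf. Transm.*, 1979.
- M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen, K. Talwar. Vertex sparsifiers: new results from old techniques. *SIAM J. Comput.*, 2014. arXiv:1006.4586.
- A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.
- M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 1995.
- A. Gupta, A. Kumar, T. Roughgarden. Simpler and better approximation algorithms for network design. *STOC*, 2003.
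- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- S. Kannan, P. Viswanath. Multi-session function computation and multicasting in undirected graphs. *IEEE JSAC*, 2013.
- D. Karger, M. Minkoff. Building Steiner trees with incomplete global knowledge. *FOCS*, 2000.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- I-C. Lin, O. Yağan, C. Joe-Wong. FedSPD: a soft-clustering approach for personalized decentralized federated learning. *UAI*, 2025. arXiv:2410.18862.
- N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.
- O. Marfoq, G. Neglia, A. Bellet, L. Kameni, R. Vidal. Federated multi-task learning under a mixture of distributions. *NeurIPS*, 2021.
- M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *JEMS*, 2007.
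- R. Mettu, C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.
- H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.
- Y. Ruan, C. Joe-Wong. FedSoft: soft clustered federated learning with proximal local updating. *AAAI*, 2022.
- Z. Svitkina, É. Tardos. Min-max multiway cut. *APPROX*, 2004.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

# Supplementary Material

## A Proof of the Theorems

### A.1 Preliminaries

**Geometry.** Given lengths $\ell_e>0$, regard each link as a segment. Let $\mathsf B(p,t)$ be the closed ball in the resulting shortest-path metric. Ranks and boundaries of a ball refer to the clients in it.

Given densities $\tau_e\ge0$, let $\mu$ be the measure with density $\tau_e$ on segment $e$, and put $\tau(A)=\sum_{e\in\partial A}\tau_e$. If $Y_t$ is the set of clients within distance $t$ of a set $Y$ of clients, then
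$$\int_0^b\tau(Y_t)\,dt\le\mu\{p:\operatorname{dist}(p,Y)\le b\}.\tag{1}$$
Indeed, a link whose nearer end is at distance $a\le b$ lies in $\partial Y_t$ for a duration of at most $\min\{\ell_e,b-a\}$. That much of the link is within distance $b$ of $Y$.

**Lemma A.1** (Hubs and moats). *Scan a set of clients with radii $\rho(y)\ge0$ in increasing order of radius, making $y$ a hub unless an earlier hub is within $4\rho(y)$. At time $t>0$, join hubs at distance at most $2t$. The moat of a component is the set of clients within distance $t$ of it. Call the component full if $t\ge\rho(h)$ for one of its hubs $h$. Then:*

1. *The moats at time $t$ are disjoint. The number of moats with $e$ on their boundary has integral at most $2\ell_e$ over time.*
2. *A component that is not full is a single hub $h$ with $t<\rho(h)$. For every hub $h$, the set $\{h\}$ is a full component when $\rho(h)\le t\le2\rho(h)$.*

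*Proof.* Disjointness follows from the triangle inequality. Suppose a moat contains the end $u$ of $e$ but not the other end. Then its component contains the hub nearest to $u$, at distance $a$ say, and $a\le t<a+\ell_e$. This gives (1). Distinct hubs $h,h'$ are more than $4\max\{\rho(h),\rho(h')\}$ apart, which gives (2). ∎

**Hard instances.** For $\theta\in[-d^{-1/2},d^{-1/2}]^d$, let $Q_\theta$ give the point $\pm\sqrt d\,e_j$ probability $(1\pm\sqrt d\,\theta_j)/(2d)$, where $e_j$ is the $j$th unit vector. It has mean $\theta$ and second moment $I$. If $P_s=Q_{c_s}$, then client $i$ has distribution $Q_{x_i^*}$, so Assumption 5.1 holds.

Suppose a linear protocol computes the random $Nd\times Nd$ matrix $\mathbf W$. Its variance when all centers are zero, and its squared bias when their coordinates are independent uniform signs times $d^{-1/2}$, give respectively
$$\mathbb E\|\mathbf W\|_F^2\le d\,\mathrm{Err},\qquad \mathbb E\|(\mathbf W-I)(U\otimes I_d)\|_F^2\le d\,v^2\,\mathrm{Err}.\tag{2}$$

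### A.2 Proof of Theorem 5.2

Let $\Theta$ and $\Xi$ have rows $x_i^*$ and $\xi_i=y_i-x_i^*$. Let $\bar W$ be the mean, over layouts, of the projection $W$ that FedHub computes. Then $\operatorname{tr}\bar W\le\mathbb Ek$.

**(a)** Each projection fixes the columns of $\Theta$. The $\xi_i$ are independent and centered, so the total squared error is $\sum_i\bar W_{ii}\mathbb E\|\xi_i\|^2\le v^2\,\mathbb Ek$.

**(b)** Flooding sends $10N^2$ numbers across each tree link. Let $\Pi$ be the projection onto the estimated singular vectors. The range of every $W$ contains that of $\Pi$. Given the data and $\Omega$, the expected total squared error is therefore at most
$$\|(I-\Pi)\Theta\|_F^2+\|\Xi\|_{\rm op}^2\,\mathbb Ek .$$

Since $\operatorname{rank}\Theta\le S$, Weyl's inequality gives $\|(I-\Pi)(\Theta+\Xi)\Omega\|_{\rm op}\le\|\Xi\Omega\|_{\rm op}$. Let $F$ and $F'$ have $S$ and $N$ orthonormal rows whose spans contain the row spaces of $\Theta$ and $\Xi$, respectively. Then
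$$\|(I-\Pi)\Theta\|_F^2\le4S\,\|\Xi\|_{\rm op}^2\,\|F'\Omega\|_{\rm op}^2\,\|(F\Omega)^\dagger\|_{\rm op}^2.$$
Given the data, $F\Omega$ and $F'\Omega$ are Gaussian matrices with at most $N$ rows, $10N$ columns and entry variance $1/(10N)$. The operator norms of such a matrix and of its pseudoinverse have fourth moments bounded by an absolute constant (Halko et al., 2011, Section 10.1). By Cauchy–Schwarz, $\mathbb E\|(I-\Pi)\Theta\|_F^2\le CS\,\mathbb E\|\Xi\|_{\rm op}^2$.

Assumption 5.1 gives $\mathbb E\langle\xi_i,\xi_j\rangle^2\le d/m^2$ for $i\ne j$, and $\operatorname{Var}\|\xi_i\|^2\le2d/m^2+4d^2/m^3$. Hence
$$\mathbb E\|\Xi\|_{\rm op}^2\le v^2+\mathbb E\|\Xi\Xi^\top-\mathbb E\,\Xi\Xi^\top\|_F\le v^2\Big(1+\sqrt{2N^2/d+4N/m}\Big)\le4v^2.$$
Every layout has $k\ge S$, and the claim follows. ∎

### A.3 Proof of Theorem 5.3

The *pattern* $\sigma$ of a scalar protocol is its sequence of directed link uses. Let $\tau_e$ be the number of uses of $e$. Call $(\sigma,W)$ an *exact pair* if $WU=U$ and $W$ is a limit of matrices computed with pattern $\sigma$.

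We first show that an exact pair needs many free coefficients.

**Lemma A.2** (Counting coefficients). *Almost every $U$ has the following property. Let $(\sigma,W)$ be an exact pair, and let $J\subseteq Q\subseteq V$ with $I-W_{JJ}$ invertible. Partition $Q$ into regions. For a region $R$, let $b_R$ count the transmissions between $R$ and $Q\setminus R$, and let $q_R$ count those entering $R$ from $V\setminus Q$. With $q=\sum_Rq_R$,*
$$(S-1)(|J|-2q)\le P:=\sum_R(b_R+|R|)(b_R+|R|+q_R).\tag{3}$$

*Proof.* Put $s=S-1$, and identify $U$ with its first $s$ columns $X\in\mathbb R^{N\times s}$. There are countably many choices of $\sigma,J,Q$ and the regions. It suffices to fix one that violates (3) and exclude a null set.

Consider a protocol with pattern $\sigma$ that computes a matrix $W'$. The outputs of $R$ and the numbers sent from $R$ to $Q\setminus R$ are linear combinations of the inputs of $R$ and the numbers that entered $R$ earlier. Over all regions, these combinations have at most $P$ coefficients, which we collect in $\theta\in\mathbb R^P$. Substituting in time order gives
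$$(W'y)_J=A_1(\theta)y_J+A_2(\theta)y_{V\setminus J}+A_3(\theta)f.$$
Here $f\in\mathbb R^q$ lists the numbers entering $Q$, and $A_1,A_2,A_3$ are fixed polynomial maps. Since $f$ is linear in $y$, the matrix $W'_{JJ}-A_1(\theta)$ has rank at most $q$.

Suppose that $I-W'_{JJ}$ is invertible and $(W'X')_J=X'_J$ for some $X'\in\mathbb R^{N\times s}$. Running the protocol on the columns of $X'$ gives $F\in\mathbb R^{q\times s}$ with
$$(I-A_1(\theta))X'_J=A_2(\theta)X'_{V\setminus J}+A_3(\theta)F,\qquad\dim\ker(I-A_1(\theta))\le q.$$
These conditions define a semialgebraic set of triples $(X',\theta,F)$. Once $(X'_{V\setminus J},\theta,F)$ is fixed, the solutions $X'_J$ form a set of dimension at most $qs$. The set of triples thus has dimension at most
$$(N-|J|)s+P+2qs<Ns.$$
Projection and closure do not increase semialgebraic dimension (Bochnak et al., 1998, Section 2.8). All such $X'$ therefore lie in a closed null set $\mathcal Z$.

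Now let $(\sigma,W)$ be an exact pair with $I-W_{JJ}$ invertible. Take matrices $W^n\to W$ computed with pattern $\sigma$. For large $n$, let $X^n$ agree with $X$ outside $J$, and set
$$X^n_J=(I-W^n_{JJ})^{-1}W^n_{J,V\setminus J}X_{V\setminus J}.$$
Then $X^n\in\mathcal Z$ and $X^n\to X$. Hence $X\in\mathcal Z$. ∎

From now on, assume that $U$ satisfies Lemma A.2 and that any $S$ of its rows are independent. Both hold almost everywhere. Fix lengths $\ell_e>0$ and an exact pair, and put
$$\mathcal E=\|W\|_F^2+\sum_e\ell_e\tau_e.$$
The second term is the total mass of $\mu$. Extend the radius $\rho$ of Section 4 to all points of the segments, and put $\tilde\rho=\min\{\rho,1\}$. Both functions are 1-Lipschitz.

**Lemma A.3** (Distance traveled). $\sum_{i\in V}\tilde\rho(i)\le C\mathcal E$.

*Proof.* If $S<64$, every $\rho(i)$ is zero, so assume $S\ge64$. For $\lambda\in\{1,\frac12,\frac14,\dots\}$, put $w=\lambda/16$ and
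$$I_\lambda=\{i\in V:\lambda\le\tilde\rho(i)<2\lambda\},\qquad M_\lambda=\{p:\lambda/2\le\tilde\rho(p)\le3\lambda\}.$$
Let $\mu_\lambda=\mu(M_\lambda)$. Let $N_\lambda$ count the clients in $M_\lambda$, and let $\omega_\lambda$ be the sum of the squared norms of the rows of $W$ indexed by $I_\lambda$. For $i\in I_\lambda$, the ball $\mathsf B(i,8w)$ lies in $M_\lambda$ and contains at most $S/64$ clients.

*Discarding clients.* Call $i\in I_\lambda$ rich if $\mu(\mathsf B(i,4w))>Sw$. Each point lies in at most $S/64$ of these balls. Thus at most $\mu_\lambda/w$ clients are rich.

Let $J_0$ be the other clients of $I_\lambda$. By Schur's inequality, the eigenvalue $1$ of $W_{J_0J_0}$ has algebraic multiplicity $a\le\omega_\lambda$. The principal minors of $I-W_{J_0J_0}$ of order $|J_0|-a$ have a nonzero sum. So there is $J\subseteq J_0$ with $|J|\ge|J_0|-\omega_\lambda$ and $I-W_{JJ}$ invertible. We now bound $|J|$, assuming that $J$ is nonempty.

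By (1), some $Q=J_t$ with $t\le w$ has $\tau(Q)\le\mu_\lambda/w$. Every $x\in Q$ satisfies $\mu(\mathsf B(x,3w))\le Sw$.

*Covering $Q$.* For $x\in Q$, let $t_x$ be the largest $t\in[0,w]$ such that
$$\mu(\mathsf B(x,t))\ge St^2/w.$$
If $t_x=0$, no link at $x$ carries traffic, and we set $R_x=\{x\}$. Otherwise $\mu(\mathsf B(x,3t_x))\le9St_x^2/w$. This follows from maximality when $3t_x\le w$, and from the bound $Sw$ when $3t_x>w$. By (1), some ball around $x$ with radius between $2t_x$ and $3t_x$ has a client set $R_x$ with $\tau(R_x)\le9St_x/w$. In both cases,
$$|R_x|\le\frac S{64},\qquad\tau(R_x)\le9S,\qquad\tau(R_x)^2\le\frac{81S}{w}\,\mu(\mathsf B(x,t_x)).$$

Scan $Q$ in decreasing order of $t_x$. Select $x$ unless it lies within $2t_{x'}$ of an already selected $x'$. The selected sets $R_x$ cover $Q$, and the selected balls $\mathsf B(x,t_x)$ are disjoint subsets of $M_\lambda$. Therefore
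$$\sum_{x\text{ selected}}\tau(R_x)^2\le81S\mu_\lambda/w.$$

*Forming regions.* We uncross the cover as in Svitkina and Tardos (2004). Cut functions satisfy $\tau(A\setminus B)+\tau(B\setminus A)\le\tau(A)+\tau(B)$. When two sets overlap, we can thus remove the overlap from one of them without increasing its boundary traffic. Repeat this until the sets are disjoint, and then intersect them with $Q$. The result is a partition of $Q$ with
$$b_R\le9S,\qquad|R|\le S/64,\qquad\sum_Rb_R^2\le81S\mu_\lambda/w,\qquad q\le\mu_\lambda/w.$$
Since $|Q|\le N_\lambda$,
$$P\le2\sum_Rb_R^2+2\sum_R|R|^2+10Sq\le172S\mu_\lambda/w+SN_\lambda/32.$$
Lemma A.2 gives $|J|\le2q+2P/S$. Adding back the discarded clients,
$$|I_\lambda|\le347\mu_\lambda/w+N_\lambda/16+\omega_\lambda.$$

*Summing over scales.* Each point lies in at most three sets $M_\lambda$, and $\sum_\lambda\lambda N_\lambda\le4\sum_i\tilde\rho(i)$. Hence
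$$\sum_i\tilde\rho(i)\le\sum_\lambda2\lambda|I_\lambda|\le C\sum_e\ell_e\tau_e+\frac12\sum_i\tilde\rho(i)+2\|W\|_F^2.$$
Rearranging proves the lemma. ∎

**Lemma A.4** (Comparison with the layout). *The layout $\mathcal L(\ell)$ satisfies $k+\sum_e\ell_en_e\le C_0\mathcal E$.*

*Proof.* The clients that do not communicate and the attachment paths together contribute at most $4\sum_i\tilde\rho(i)$. Lemma A.3 bounds this sum.

For any set $B$, the matrix $(I-W_{BB})U_B=W_{B,V\setminus B}U_{V\setminus B}$ has rank at most $\tau(B)$, because rank bounds survive limits. Thus $W_{BB}$ fixes a subspace of dimension at least $r(B)-\tau(B)$, and
$$r(B)\le\|W_{BB}\|_F^2+\tau(B).\tag{4}$$

In the notation of Lemma A.1, let $\nu(t)$ count the components of the hubs and $\nu'(t)$ the full ones. Every hub has $\rho<1$, so part (2) of that lemma gives $\int_0^2\nu\le2\int_0^2\nu'$. The moat of a full component has rank at least $S/64$. Summing (4) over these moats and integrating,
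$$\frac S{64}\int_0^2\nu'(t)\,dt\le2\|W\|_F^2+2\sum_e\ell_e\tau_e=2\mathcal E.$$
By Kruskal's algorithm, the forest has $\nu(2)$ components and length $2\int_0^2(\nu(t)-\nu(2))\,dt$. Its groups and backbones therefore contribute at most $2S\int_0^2\nu\le512\,\mathcal E$. ∎

**The lower bound.** Let $H(\ell)$ be the minimum of $k+\sum_e\ell_en_e$ over all layouts. Linear programming duality gives $\Phi_S(T)=\max_{\ell\ge0}[H(\ell)-T\sum_e\ell_e]$. By continuity, we can choose strictly positive lengths with
$$H(\ell)\ge\tfrac12\Phi_S(T)+T\sum_e\ell_e.$$

For all sufficiently large $m$, every scalar protocol satisfies
$$\|W\|_F^2+v^{-2}\|WU-U\|_F^2+\sum_e\ell_e\tau_e\ge\frac{H(\ell)}{2C_0}.\tag{5}$$
Otherwise, take violating protocols along a sequence $m\to\infty$. Their costs are bounded and the lengths are positive, so they use finitely many patterns. Some subsequence has a fixed pattern and convergent matrices. Since $v\to0$, the limit is an exact pair with $\mathcal E\le H(\ell)/(2C_0)$, contradicting Lemma A.4. If $WU=U$, that lemma gives (5) for every $m$.

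Now average (5) over the coordinates and the randomness of a coordinatewise protocol of load $T'$. By (2),
$$2\,\mathrm{Err}+T'\sum_e\ell_e\ge\frac1{2C_0}\Big(\tfrac12\Phi_S(T)+T\sum_e\ell_e\Big).$$
If $T'\le T/(2C_0)$, then $\mathrm{Err}\ge\Phi_S(T)/(8C_0)$.

**Computation.** Every layout gives an exact pair with $\mathcal E\le k+2\sum_e\ell_en_e$. By Lemma A.4, $\mathcal L(\ell)$ is thus within a factor $2C_0$ of $H(\ell)$. This conclusion does not involve $U$.

Guess a power of two $\phi\in[\Phi_S(T),2\Phi_S(T)]$, for which there are $O(\log N)$ candidates. For positive weights $p_0,(p_e)$ summing to one, take $\ell_e=p_e\phi/(p_0T)$. Then $\mathcal L(\ell)$ satisfies
$$p_0\,k/\phi+\sum_ep_e\,n_e/T\le2C_0.$$
Run multiplicative weights (Arora et al., 2012) on the $|E|+1$ quantities $k/\phi$ and $n_e/T$. They are bounded by a polynomial in $N$ and $1/T$. After polynomially many rounds, each has average at most $2C_0+1$ over the layouts produced. Return the uniform distribution on these layouts, for the smallest guess that passes this test. ∎

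### A.4 Proof of Theorem 5.4

If $K=0$ or $\Lambda=0$, no communication is needed. Otherwise fix lengths $\ell_e>0$. In this section $\mu$ has density $\Lambda$ on every link, and total mass $M=\Lambda\sum_e\ell_e$. A transmission across $e$ costs $\ell_e$. We will compute $K$ at cost $CM\log(2S)$.

Give each client a vector $a_i$ in a space of dimension at most $S$. In this section, $r$ denotes the rank of a set of these vectors.

A **merge** takes a set $Y$ of active clients and a walk $\Gamma$. It keeps a basis $Y_0\subseteq Y$ active and deactivates the rest of $Y$. It supports two operations:

- *Upward:* turn numbers $(z_y)_{y\in Y}$ into numbers $(z'_y)_{y\in Y_0}$ with $\sum z'_ya_y=\sum z_ya_y$.
- *Downward:* turn $(\langle a_y,g\rangle)_{y\in Y_0}$ into $(\langle a_y,g\rangle)_{y\in Y}$, for any vector $g$.

For either operation, send the inputs to the walk, pass $r(Y)$ coordinates forward and back along it, and deliver the outputs. The cost is at most
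$$2\sum_{y\in Y}\operatorname{dist}(y,\Gamma)+2r(Y)\operatorname{length}(\Gamma).$$

**Lemma A.5** (Thinning). *Let $Z\subseteq V$ be nonempty, with $r(A)\le\Lambda|\partial A|$ for all $A\subseteq V\setminus Z$. Start from the active set $X_0=\{i\notin Z:a_i\ne0\}$. Some sequence of merges of total cost at most $CM\log(2S)$ leaves at most $S|Z|$ active clients.*

*Proof.* Let $L=\lceil\log_2(S+1)\rceil$. For $0\le j\le L$, define
$$\rho_j(p)=\min\big\{\operatorname{dist}(p,Z),\ \inf\{t:r(\mathsf B(p,t))\ge2^j\}\big\}.$$
These functions are 1-Lipschitz and nondecreasing in $j$. Also $\rho_0=0$ on $X_0$, and $\rho_L=\operatorname{dist}(\cdot,Z)$. For $j<L$, we pass from the active set $X_j$ to $X_{j+1}$ in two phases.

*Phase 1.* Call $x\in X_j$ slow if $\rho_{j+1}(x)>32\rho_j(x)$. For such $x$, the ball $\mathsf B(x,\rho_j(x))$ has rank at least $2^j$, and $\operatorname{dist}(x,Z)>32\rho_j(x)$. Apply Lemma A.1 to the slow clients with radii $\rho_j$.

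Let $\nu(t)$ count the components at distance more than $2t$ from $Z$. A minimum spanning tree on the hubs and the contracted set $Z$ has length $2\int_0^\infty\nu$. Full components account for at least half of this integral. Their moats $A$ avoid $Z$, so they satisfy $\Lambda|\partial A|\ge2^j$. The tree therefore has length at most $8M/2^j$. Doubling it gives walks that start and end in $Z$, visit all hubs, and have total length at most $16M/2^j$.

Traverse these walks. On reaching an unassigned hub $h$, take the next $\rho_{j+1}(h)/8$ units of length as a *piece*, assign to it all unassigned hubs on it, and continue from its end. Enough of the walk remains because $\rho_{j+1}(h)\le\operatorname{dist}(h,Z)$.

Along each piece, merge the slow clients attached to its hubs. Such a client $x$ satisfies
$$\operatorname{dist}(x,h)\le\frac{\rho_{j+1}(h)+\rho_{j+1}(x)}8,\qquad\text{hence}\qquad\operatorname{dist}(x,h)\le\tfrac27\rho_{j+1}(h).$$
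The merged set thus has rank below $2^{j+1}$. The phase costs at most $8\sum_{x\text{ slow}}\rho_j(x)+64M$. Summing over pieces also gives
$$\sum_{\text{surviving slow }x}\rho_{j+1}(x)\le CM.\tag{6}$$

*Phase 2.* Suppose some active $x$ and some set $Y\subseteq\mathsf B(x,\rho_{j+1}(x)/2)$ of active clients have $|Y|>2r(Y)$. Merge $Y$ at the single vertex $x$, and repeat while possible. Each such merge deactivates more than half of $Y$. Its cost is at most $4\sum\rho_{j+1}(y)$, summed over the deactivated clients.

Finally, for each $z\in Z$, merge at $z$ the clients of $X_L$ nearest to it. At most $S|Z|$ clients remain active.

*Total cost.* Let $j(x)$ be the last index with $x\in X_{j(x)}$, and put $R(x)=\rho_{j(x)}(x)$. The radii at which $x$ is slow grow geometrically, so they sum to at most $2R(x)$. If Phase 2 deactivates $x$, then either $\rho_{j(x)+1}(x)\le32R(x)$ or $x$ is counted in (6). The final merges cost $2R(x)$ per client. The total is therefore at most $C(LM+\sum_xR(x))$. It remains to prove
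$$\sum_xR(x)\le CLM.\tag{7}$$

Fix a power of two $\lambda$, and let $J=\{x:\lambda\le R(x)<2\lambda\}$. If a nonempty $Y\subseteq J$ has diameter at most $\lambda/2$, then
$$|Y|\le2r(Y)<2^{1+\min_{x\in Y}j(x)}.\tag{8}$$
To see this, take $x\in Y$ with the least $j(x)$. Then $j(x)\ge1$ and $Y\subseteq X_{j(x)}\cap\mathsf B(x,R(x)/2)$. The two inequalities follow from the stopping rule of Phase 2 and the definition of $\rho_{j(x)}$.

Let $g_\lambda(p)$ count the indices $j$ with $\lambda/128\le\rho_j(p)\le3\lambda$. Since $\sum_\lambda g_\lambda\le9(L+1)$, inequality (7) follows from
$$\lambda|J|\le C\int g_\lambda\,d\mu.\tag{9}$$

First consider the clients $x\in J$ with $\mu(\mathsf B(x,\lambda/4))\ge2^{j(x)}\lambda$. On their balls, $g_\lambda\ge1$. By (8), the weights $2^{-j(x)}$ of the balls containing any one point sum to at most $2$. These clients thus contribute at most $2\int g_\lambda\,d\mu$ to $\lambda|J|$.

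For any other $x\in J$, let $\kappa$ count the indices $j\le j(x)$ with $\rho_j(x)>\lambda/64$. Then $1\le\kappa\le j(x)$. Balls around $x$ with radius in $[\lambda/64,\lambda/32]$ avoid $Z$ and have rank at least $2^{j(x)-\kappa}$. By (1),
$$\frac{\mu(\mathsf B(x,\lambda/4))}{\mu(\mathsf B(x,\lambda/32))}\le2^{\kappa+6}.$$
Put $\epsilon_x=\lambda/(128\kappa)$. Then $g_\lambda\ge\kappa$ on $\mathsf B(x,\epsilon_x)$.

We use the random partition of Călinescu et al. (2004), analyzed as in Mendel and Naor (2007). Draw $t$ uniformly from $[\lambda/16,\lambda/8]$, and draw an independent sequence of centers from $\mu/M$. Assign each point to the first center within distance $t$. The cells have diameter at most $\lambda/4$.

Call $x$ padded if $\mathsf B(x,\epsilon_x)$ lies in one cell. This happens whenever the first center in $\mathsf B(x,t+\epsilon_x)$ lies in $\mathsf B(x,t-\epsilon_x)$. By Jensen's inequality and the monotonicity of $t\mapsto\ln\mu(\mathsf B(x,t))$,
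$$\Pr(x\text{ padded})\ge\mathbb E\,\frac{\mu(\mathsf B(x,t-\epsilon_x))}{\mu(\mathsf B(x,t+\epsilon_x))}\ge\exp\Big(-\frac{2\epsilon_x}{\lambda/16}(\kappa+6)\ln2\Big)\ge\frac14.$$

Let $Y$ be the padded clients of one cell. By (8), $|A\cap Y|\le2\Lambda|\partial A|$ for all $A\subseteq V\setminus Z$. By the max-flow min-cut theorem, all clients of $Y$ can simultaneously send one unit of flow to $Z$, with at most $2\Lambda$ on each link. The first $\epsilon_x$ units of length of each flow path from $x$ stay in the cell, and $g_\lambda$ has integral at least $\lambda/128$ along them. Thus
$$|Y|\,\lambda/128\le2\int_{\text{cell}}g_\lambda\,d\mu.$$
Summing over cells and taking expectations proves (9). ∎

**Reducing to few terminals.** Take a rank factorization $K_{ij}=\langle b_i,a_j\rangle$. Let $Z$ consist of the indices of a basis among the $a_j$ and of a basis among the $b_i$, so $|Z|\le2S$. For $A\subseteq V\setminus Z$, the ranks of $(a_j)_{j\in A}$ and $(b_i)_{i\in A}$ equal those of $K_{V\setminus A,A}$ and $K_{A,V\setminus A}$. Lemma A.5 thus applies to both families. Let $X$ be the union of $Z$ and the two surviving sets, so $|X|\le6S^2$.

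On input $y$, the upward merges for $(a_j)$ produce numbers $(z_j)_{j\in X}$ with $\sum z_ja_j=\sum y_ja_j$. Here clients in $Z$ keep their inputs, and missing entries are zero. Then $(Ky)_X=K_{XX}z$. From these values, the downward merges for $(b_i)$, run in reverse order, produce all of $Ky$. It remains to compute $K_{XX}z$.

**Computing on the terminals.** We use Corollary 2.4 of Englert et al. (2014), which builds on an embedding of Gupta, Nagarajan and Ravi. It provides a random tree $\mathcal T$ on $X$, with edge lengths equal to distances in $G$, and a map $f:V\to X$ that fixes $X$, such that
$$\mathbb E\operatorname{dist}_{\mathcal T}(f(u),f(u'))\le C\log(2|X|)\operatorname{dist}(u,u')\qquad\text{for all }u,u'\in V.$$

For each tree edge and each of its sides $A$, send $K_{X\setminus A,A}z_A$ out of $A$ along a shortest path of $G$. In a fixed basis of its range, this takes at most $\Lambda|\partial f^{-1}(A)|$ numbers. The sender can form it from its own input and the messages of its other tree neighbors, by restricting rows and adding. In the same way, each terminal obtains its entry of $K_{XX}z$. The expected cost is at most
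$$2\Lambda\sum_{uu'\in E}\mathbb E\operatorname{dist}_{\mathcal T}(f(u),f(u'))\le CM\log(2S).$$

**From cost to load.** With $\alpha=C\Lambda\log(2S)$, we have shown that for all positive lengths some protocol computes $K$ at cost at most $\alpha\sum_e\ell_e$. Suppose the convex hull of the protocols' link-use vectors missed $\{\tau:\tau_e<2\alpha\text{ for all }e\}$. Separation would give a nonzero $\ell\ge0$ under which every protocol costs at least $2\alpha\sum_e\ell_e$. Adding a small positive number to each length gives a contradiction. ∎

### A.5 Proof of Theorem 5.5

**(a)** Put $T'=(1+1/\epsilon)T$. Among the partitions attaining $\Psi_U(T')$, choose $\mathcal P$ with the most parts. Each part $B$ then induces a connected graph. Splitting $B$ cannot improve the objective, so for $A\subseteq B$,
$$r(A)+r(B\setminus A)-r(B)\le T'\cdot\#\{\text{links between }A\text{ and }B\setminus A\}.$$

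Let $K$ be the projection onto $\mathrm{col}(U_B)$. The vectors of this space supported on $A$ form a subspace of dimension $r(B)-r(B\setminus A)$. Those supported on $B\setminus A$ form one of dimension $r(B)-r(A)$. Neither subspace contributes to $K_{B\setminus A,A}$, so the rank of this block is at most the left side above. Apply Theorem 5.4 within each part, with $\Lambda=T'$; its proof does not use $S<N$. As in Theorem 5.2(a), the error is at most $\sum_Br(B)$.

Since $\Psi_U(T')\ge0$, we have $T'e(\mathcal P)\le\sum_Br(B)$. Therefore
$$\Psi_U(T)\ge(1-T/T')\sum_Br(B)=(1+\epsilon)^{-1}\sum_Br(B).$$

**(b), linear protocols.** Fix a partition, and condition on the protocol's randomness. Let $q_B$ numbers enter part $B$. The row space of $U_B\otimes I_d$ has a subspace of dimension at least $r(B)d-q_B$ on which $\mathbf W_{B,V\setminus B}(U_{V\setminus B}\otimes I_d)$ vanishes. Restrict $U_B\otimes I_d$ to this subspace. Its singular values are at least $\gamma$. Let $f_{B,a}$ be its left singular vectors. By (2),
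$$\mathbb E\sum_{B,a}\|\mathbf W_{BB}f_{B,a}\|^2\le d\,\mathrm{Err},\qquad\mathbb E\sum_{B,a}\|(I-\mathbf W_{BB})f_{B,a}\|^2\le\frac{dv^2}{\gamma^2}\,\mathrm{Err}.$$
The $f_{B,a}$ are unit vectors, so Minkowski's inequality gives $\sum_B(r(B)d-\mathbb Eq_B)\le d(1+v/\gamma)^2\,\mathrm{Err}$. The claim follows from $\sum_B\mathbb Eq_B\le Td\,e(\mathcal P)$.

**(b), bit protocols.** We follow the argument behind Efroimovich's (1979) inequality. Take $P_s=Q_{c_s}$. Draw the coordinates of the centers independently with density $w^{-1}\cos^2(\pi t/(2w))$ on $[-w,w]$, where $w=\beta/\sqrt d$ and $0<\beta<1$. This density has Fisher information $\pi^2d/\beta^2$. One sample from $Q_\theta$ has Fisher information matrix at most $I/(1-\beta^2)$ on this range.

Fix a part $B$ and put $n=r(B)d$. Let $\eta\in\mathbb R^n$ be the coordinates of $(x_i^*)_{i\in B}$ in the left singular basis of $U_B\otimes I_d$. Let $\mathcal D$ consist of the data of $B$, all random seeds, and the component of the centers in the kernel of $U_B\otimes I_d$.

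The posterior score of $\eta$ is the sum of the prior and likelihood scores, which are uncorrelated. Its expected squared norm is at most $n\iota$, where, for the best $\beta$,
$$\iota=\frac m{1-\beta^2}+\frac{\pi^2d}{\beta^2\gamma^2}=m(1+\pi v/\gamma)^2.$$
Stam's inequality states that a density on $\mathbb R^n$ whose score has mean squared norm $\mathcal I$ has entropy at least $\frac n2\ln(2\pi en/\mathcal I)$. With Jensen's inequality, it gives $h(\eta\mid\mathcal D)\ge\frac n2\ln(2\pi e/\iota)$.

Let $q_B$ now be the expected number of bits entering $B$. These messages reduce the conditional entropy by at most $q_B\ln2$, and together with $\mathcal D$ they determine the outputs of $B$. Since Gaussians maximize entropy for a given mean square,
$$\sum_{i\in B}\mathbb E\|x_i-x_i^*\|^2\ge\frac n\iota\,2^{-2q_B/n}\ge\frac{n-2q_B}\iota.$$
Sum over the parts, use $\sum_Bq_B\le Td\,e(\mathcal P)/2$, and divide by $v^2$. ∎

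### A.6 Proof of Proposition 6.1

Fix a real number $0<h<h_S$, so that every ball of hop radius $h$ contains at most $S$ clients. Consider a group $B$ whose backbone has $L$ links. Cutting a tour of the backbone into runs of $\lfloor h/2\rfloor+1$ vertices covers it by at most $1+4L/h$ balls of radius $h/2$. Hence at most $S(1+4L/h)$ members of $B$ have paths of length at most $h/2$. The number of other members is at most $2/h$ times their total path length. Summing over groups,
$$N\le k+\frac4h\sum_en_e.$$
Take expectations, use $|E|=N\bar\Delta/2$, and let $h\to h_S$. This proves the lower bound.

Now let $G$ be vertex- and edge-transitive. Take a maximal set of hubs at pairwise distance more than $2h_S$. Their balls of radius $h_S$ are disjoint, so there are at most $N/S$ hubs. Every client is within $2h_S$ of a hub, and the hubs can be connected by a tree with at most $(4h_S+1)N/S$ links. The resulting layout has one group, with $k=S$ and $\sum_en_e\le7h_SN$. Applying a uniformly random automorphism gives $\mathbb En_e\le14h_S/\bar\Delta$ on every link. ∎
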